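# Root-n estimation for partial functional linear regression without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the scalar coefficients of the partial functional linear model when the regressors form a stationary time series and may depend on past errors. An estimator built from recursive weights is shown to be asymptotically normal, with the covariance known for independent data. No condition is placed on the eigenvalues or on the smoothness of the slope function, and the regressors may be absolutely regular with an arbitrarily slow mixing rate. We determine exactly which marginal laws permit this conclusion for all absolutely regular sequences, and which permit root-n consistency. A second estimator adapts to an unknown error density, and a penalized version has the oracle property. Examples show that ergodicity cannot replace absolute regularity, and that under feedback the principal component estimator can miss the root-n rate for every number of components.

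**Keywords** Partial functional linear regression · Absolute regularity · Predetermined regressors · Adaptive estimation · Variable selection

## 1 Introduction

Regression on a random curve is well understood when the observations are independent; see Ramsay and Silverman (2005) and Hall and Horowitz (2007). Many curves, such as yield curves and daily load profiles, are instead recorded one after another. They can be very persistent, and they can react to earlier values of the response.

We consider the partial functional linear model

$$Y_i=\int_{\mathcal T}\gamma(t)X_i(t)\,dt+Z_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i$ and $\gamma$ belong to $L_2(\mathcal T)$ and $\beta_0\in\mathbb R^d$ is the parameter of interest. Shin (2009) proved asymptotic normality of a principal component estimator when $E(Z\mid X)$ is linear in $X$. Tang and Jin (2019, Theorem 2.1) removed this linearity and obtained the limit $N(0,\sigma^2\Omega^{-1})$, where $\Omega$ is the second moment matrix of the residual of $Z$ on $X$. They assume independent observations, fourth moments, convex eigenvalues, and Fourier coefficients of $\gamma$ that decay as a power $j^{-s}$ with $s>3/2$. Kong et al. (2016) and Zhang and Lei (2020) allow many scalar covariates, again for independent data.

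Functional regression with weakly dependent data was studied by Hörmann and Kokoszka (2010), Fang et al. (2020) and Seo and Seong (2025). Recent root-n theory for semiparametric time series models uses geometric mixing (Gonçalves et al. 2026) or other quantitative restrictions on the memory (Ciganovic et al. 2026; Yu et al. 2026). Feedback from errors to later regressors is a separate obstacle, because it biases least squares when there are many controls (Nickell 1981; Mikusheva and Sølvsten 2023).

This paper shows that no mixing rate is needed, even under feedback. The answer depends only on the marginal law of $(X,Z)$, through a matrix $\Omega_*\le\Omega$ obtained by closing the linear functionals of $X$ in probability rather than in mean square.

1. The limit $N(0,\sigma^2\Omega^{-1})$ is attainable for all absolutely regular regressors with a given marginal law if and only if $\Omega_*=\Omega$. The root-n rate is attainable for all of them if and only if $\Omega_*$ is invertible.
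2. One explicit estimator achieves both, under second moments and for every $\gamma\in L_2(\mathcal T)$. It also covers the setting of Tang and Jin (2019).
3. For centered regressors, a second estimator lowers the covariance to the information bound $(I_f\Omega)^{-1}$, where $I_f$ is the Fisher information of the unknown error density.

The method uses several earlier ideas. Hirshberg and Wager (2021) showed for independent data that balancing weights give efficient estimators without smoothness of their limit. Recursive weights that preserve a martingale structure are due to Deshpande et al. (2018), and our recursion has the normalized form used in fixed dimension by Khamaru et al. (2021). Lin et al. (2023) allow a nonparametric nuisance term under adaptive sampling, using known or estimated selection probabilities. The comparison of an online iterate with a delayed one under mixing appears in Agarwal and Duchi (2013). What we add is that recursive weights in infinite dimensions converge without a mixing rate, and that $\Omega_*$ is the exact obstruction.

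We also extend the oracle property of Fan and Li (2001) to this setting, using the quadratic approximation of Wang and Leng (2007) and the one-step penalty of Zou and Li (2008).

Section 2 gives the estimators and the main results, and Sect. 3 treats variable selection. Section 4 contains examples. The proofs are in the Appendix.

## 2 Estimation method and asymptotic results

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathcal T)$, and $|\cdot|$ for the Euclidean norm. Everything below holds with any separable Hilbert space in place of $L_2(\mathcal T)$. Put $(x\otimes x)g=\langle x,g\rangle x$ and

$$A_i=I+n^{-1/2}\sum_{j=1}^iX_j\otimes X_j,\qquad 0\le i\le n.$$

For $r=1,\dots,d$, start from $s_{0r}=0$ and compute, for $i=1,\dots,n$,

$$W_{ir}=\frac{Z_{ir}-\langle X_i,A_i^{-1}s_{i-1,r}\rangle}{1+\langle X_i,A_i^{-1}X_i\rangle},\qquad s_{ir}=s_{i-1,r}+W_{ir}X_i.\tag{2.1}$$

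The weight $W_i=(W_{i1},\dots,W_{id})^T$ uses only the regressors up to time $i$. Let $\mathbf W,\mathbf Z,\mathbf Y$ have rows $W_i^T,Z_i^T,Y_i$, and let $\Gamma=(\langle X_i,X_j\rangle)_{i,j\le n}$. Set

$$\tilde{\mathbf Y}=(I+n^{-1/2}\Gamma)^{-1}\mathbf Y,\qquad \tilde{\mathbf Z}=(I+n^{-1/2}\Gamma)^{-1}\mathbf Z.$$

Our estimator is

$$\hat\beta=(\mathbf W^T\tilde{\mathbf Z})^{-1}\mathbf W^T\tilde{\mathbf Y}.\tag{2.2}$$

Throughout, an estimator is set to zero when its formula is undefined. With $\hat\varepsilon=\tilde{\mathbf Y}-\tilde{\mathbf Z}\hat\beta$, put $\hat\Omega=n^{-1}\sum_iW_iW_i^T$ and $\hat\Sigma=n^{-1}\sum_iW_iW_i^T\hat\varepsilon_i^2$.

Let $U_i=(X_i,Z_i)$ have law $P$. Let $\mathcal A_i$ be generated by $\{U_j:j\le i\}$, and let $\mathcal F_i$ be generated by $\mathcal A_i$ and $\{\varepsilon_j:j<i\}$. Write $\sigma^2=E\varepsilon^2$.

**Assumption 1** The sequence $(X_i,Z_i,\varepsilon_i)_{i\in\mathbb Z}$ is strictly stationary and ergodic, and $E\|X\|^2+E|Z|^2<\infty$.

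**Assumption 2** $E(\varepsilon_i\mid\mathcal F_i)=0$ and $E(\varepsilon_i^2\mid\mathcal F_i)\le C_1$ for a constant $C_1$.

These assumptions allow $X_i$ and $Z_i$ to contain lagged responses. The regressors are *absolutely regular* if

$$b(k)=E\sup_{F\in\sigma(U_j:\,j\ge k)}|\Pr(F\mid\mathcal A_0)-\Pr(F)|\to0\qquad(k\to\infty).$$

Let $\mathcal G$ be the closure in mean square of $\{\langle g,X\rangle:g\in L_2(\mathcal T)\}$. Let $\mathcal G_*$ consist of the square integrable variables that are limits in probability of such functionals. Both are closed subspaces of $L_2(P)$, and $\mathcal G\subset\mathcal G_*$. Let $H$ and $H_*$ be the residuals from projecting the coordinates of $Z$ on $\mathcal G$ and $\mathcal G_*$, respectively. Then

$$\Omega_*=E(H_*H_*^T)\le\Omega=E(HH^T).$$

We write $H_i$ for $H$ evaluated at $U_i$.

**Assumption 3** At least one of the following holds.

(a) The regressors are absolutely regular and $\Omega_*=\Omega$.

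(b) $E(|H|^2\|X\|^2)<\infty$, and $\sum_{k\ge0}E(H_{kr}X_k\mid\mathcal A_0)$ converges in mean square for each $r$.

Part (b) is a short-memory condition of the type introduced by Gordin (1969). Part (a) allows $b(k)$ to decrease arbitrarily slowly. Its requirement on $P$ follows from either of two familiar conditions.

**Proposition 2.1** *We have $\Omega_*=\Omega$ if $E(H\mid X)=0$, or if $E\langle g,X\rangle^4\le C(E\langle g,X\rangle^2)^2$ for some $C$ and all $g$.*

The first condition is the linearity assumed by Shin (2009). The second holds for Gaussian $X$, and for $X$ with independent centered scores of bounded kurtosis.

**Theorem 2.1** *Suppose that Assumptions 1–3 hold and $\Omega$ is invertible. Put $\Sigma=E(HH^T\varepsilon^2)$. Then*

$$\sqrt n(\hat\beta-\beta_0)=\Omega^{-1}\frac1{\sqrt n}\sum_{i=1}^nH_i\varepsilon_i+o_p(1)\to_dN(0,\Omega^{-1}\Sigma\Omega^{-1}),\tag{2.3}$$

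*and $\hat\Omega\to_p\Omega$, $\hat\Sigma\to_p\Sigma$. For a given law of the regressors and errors, the remainder in (2.3) is $o_p(1)$ uniformly in $\beta_0$ and in $\gamma$ in any bounded set. If $E(\varepsilon_i^2\mid\mathcal F_i)=\sigma^2$, the limit is $N(0,\sigma^2\Omega^{-1})$.*

**Remark 2.1** Tang and Jin (2019) project $Z_r$ on a class of functionals $\langle g,X\rangle$ with smooth $g$. Their proof uses that the residual is uncorrelated with the scores of $X$; see their (A.12). Their $H$ and $\Omega$ are then the same as ours, and their moment assumptions give $E(|H|^2\|X\|^2)<\infty$. For independent data the terms with $k\ge1$ in Assumption 3(b) vanish. Thus Theorem 2.1 covers their setting, without their conditions on the eigenvalues and on $\gamma$.

We next show that the condition $\Omega_*=\Omega$ in Assumption 3(a) cannot be weakened.

**Assumption 4** The error $\varepsilon_i$ is independent of $\mathcal F_i$. It has an absolutely continuous density $f$ with $I_f=\int(f')^2/f<\infty$.

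Call the errors *exogenous* if the whole sequence $(\varepsilon_i)$ is independent of the whole sequence $(U_i)$. In the lower bounds, the laws of these two sequences are fixed and may be known to the estimator.

**Theorem 2.2** *Let $P$ have finite second moments.*

*(1) If $\Omega_*$ is invertible, then $\hat\beta-\beta_0=O_p(n^{-1/2})$ under Assumptions 1 and 2, for all absolutely regular regressors with marginal law $P$.*

*(2) There is a stationary, absolutely regular Markov chain with marginal law $P$ for which the following holds, with any exogenous errors satisfying Assumption 4. If an estimator $\check\beta$ is root-n consistent at every $(\gamma,\beta_0)$, then $\Omega_*$ is invertible. If $\sqrt n(\check\beta-\beta_0)\to_dN(0,V)$ at every $(\gamma,\beta_0)$ for a fixed $V$, then $V\ge(I_f\Omega_*)^{-1}$.*

For normal errors $I_f=\sigma^{-2}$. Since $\Omega_*\le\Omega$, Theorems 2.1 and 2.2 give a characterization.

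**Corollary 2.1** *Let $P$ have finite second moments and invertible $\Omega$, and let the errors be exogenous, independent and $N(0,\sigma^2)$. Then $\Omega_*=\Omega$ if and only if every stationary absolutely regular sequence with marginal law $P$ admits an estimator with limit $N(0,\sigma^2\Omega^{-1})$ at all $(\gamma,\beta_0)$. Likewise, $\Omega_*$ is invertible if and only if every such sequence admits an estimator that is root-n consistent at all $(\gamma,\beta_0)$. In both cases (2.2) is such an estimator.*

For errors that are not normal, the covariance $\sigma^2\Omega^{-1}$ can be reduced. We follow the programme of adaptive estimation (Bickel 1982; Drost et al. 1997) and estimate the score by the criterion of Cox (1985). Regard $U_i$ and $\theta=(\gamma,\beta_0)$ as elements of $L_2(\mathcal T)\times\mathbb R^d$, and let $l=\lceil n^{3/4}\rceil$.

*Step 1.* Put

$$B=I+n^{-1/2}\sum_{i\le l}U_i\otimes U_i,\qquad\tilde\theta=n^{-1/2}B^{-1}\sum_{i\le l}Y_iU_i,\qquad q(u)=\langle u,B^{-1}u\rangle,$$

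$$\delta=\min\Big[1,\Big\{\frac1l\sum_{l<i\le2l}q(U_i)\Big\}^{1/2}+\frac1{\log n}\Big],\qquad L=\delta^{-1/5}.$$

*Step 2.* Let $\Psi_L$ be the set of differentiable functions $\varphi$ that vanish outside $[-L,L]$ and for which $|\varphi|$, $|\varphi'|$ and the Lipschitz constant of $\varphi'$ are at most $L$. Let $\psi$ be a measurable minimizer over $\Psi_L$ of

$$\frac1l\sum_{i\le l}(\varphi^2-2\varphi')(Y_i-\langle\tilde\theta,U_i\rangle).\tag{2.4}$$

*Step 3.* Let $\mathcal I=\{2l<i\le n:q(U_i)\le\delta\}$ and $\theta_{2l}=\tilde\theta$. For $i>2l$, put

$$e_i=Y_i-\langle\theta_{i-1},U_i\rangle,\qquad\theta_i=\theta_{i-1}+(n\delta)^{-1/2}e_iB^{-1}U_i1\{i\in\mathcal I\}.$$

Let $W_i^L=W_i1\{|W_i|\le L\}$. Let $\bar W$ and $\hat\tau$ be the averages over $\mathcal I$ of $W_i^L$ and $\psi'(e_i)$. Define

$$\hat\beta_{\rm AD}=\hat\beta+(n\hat\tau\hat\Omega)^{-1}\sum_{i\in\mathcal I}(W_i^L-\bar W)\{\psi(e_i)-\hat\tau e_i\}.\tag{2.5}$$

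**Theorem 2.3** *Suppose that Assumptions 1–4 hold, the regressors are absolutely regular and $\Omega$ is invertible. Then $\sqrt n(\hat\beta_{\rm AD}-\beta_0)$ is asymptotically normal with mean zero and covariance*

$$\Omega^{-1}\{I_f^{-1}\operatorname{cov}(H)+\sigma^2(EH)(EH)^T\}\Omega^{-1}.\tag{2.6}$$

*If $EH=0$, this equals $(I_f\Omega)^{-1}$. With exogenous errors, any estimator with a fixed limit $N(0,V)$ at every $(\gamma,\beta_0)$ has $V\ge(I_f\Omega)^{-1}$.*

**Remark 2.2** We have $I_f^{-1}\le\sigma^2$, with equality only for normal errors. Hence (2.6) improves on $\sigma^2\Omega^{-1}$ even for independent data. The condition $EH=0$ holds if $X$ and $Z$ are centered. It also holds if an intercept is included by replacing $X$ with $(1,X)$.

Finally we return to the estimator of Tang and Jin (2019). If $\Pi_m$ projects on the leading $m$ eigenvectors of $\Gamma$, it is

$$\hat\beta_{(m)}=\{\mathbf Z^T(I-\Pi_m)\mathbf Z\}^{-1}\mathbf Z^T(I-\Pi_m)\mathbf Y.$$

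**Theorem 2.4** *Let $\hat m$ be the number of eigenvalues of $\Gamma$ that exceed 1. Under the conditions of Theorem 2.1 with exogenous errors, $\hat\beta_{(\hat m)}$ satisfies (2.3).*

Proposition 4.2 below shows that exogeneity cannot be dropped here.

**Remark 2.3** We keep $d$ fixed and assume fully observed curves. We do not know whether strong mixing can replace absolute regularity in Assumption 3(a).

## 3 Variable selection for the partial functional linear model

Suppose that $\beta_0=(\beta_{01}^T,0^T)^T$, where all $d_1$ entries of $\beta_{01}$ are nonzero. Consider a penalty with derivative $p'_\nu\ge0$ such that $p'_\nu\ge a_1\nu$ on $[0,a_2\nu]$ and $p'_\nu=0$ on $[a_3\nu,\infty)$, for positive constants $a_1,a_2,a_3$. The SCAD penalty of Fan and Li (2001) is an example. Define

$$\hat\beta_{\rm P}=\arg\min_\beta\Big\{(\beta-\hat\beta)^T\hat\Omega(\beta-\hat\beta)+\sum_{r=1}^dp'_{\nu_n}(|\hat\beta_r|)|\beta_r|\Big\}.\tag{3.1}$$

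Partition $\hat\beta_{\rm P}$ in the same way as $\beta_0$. Let $\Omega_1$ and $\Sigma_1$ be the leading $d_1\times d_1$ blocks of $\Omega$ and $\Sigma$.

**Theorem 3.1** *Under the conditions of Theorem 2.1, let $\nu_n\to0$ and $\sqrt n\nu_n\to\infty$. Then $\Pr(\hat\beta_{{\rm P}2}=0)\to1$ and*

$$\sqrt n(\hat\beta_{{\rm P}1}-\beta_{01})\to_dN(0,\Omega_1^{-1}\Sigma_1\Omega_1^{-1}).$$

## 4 Examples

Below, $(\phi_j)$ is an orthonormal basis of $L_2(\mathcal T)$.

**Example 4.1** Consider the partially linear model $Y=Z^T\beta_0+\gamma(T)+\varepsilon$ of Robinson (1988). Let $T\in\mathbb R^p$, and let $\gamma$ lie in the Sobolev space of a given order greater than $p/2$. This space has a bounded reproducing kernel $k$, so the model has the form (1.1) with $X=k(T,\cdot)$. The space is dense in $L_2$ of every probability law. Hence $H=Z-E(Z\mid T)$ and $\Omega_*=\Omega$. Theorem 2.1 therefore applies under absolute regularity at any rate, with no smoothness of $E(Z\mid T)$ and no density for $T$.

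**Example 4.2** Let $T$ be uniform on $[0,1]$, $X(t)=1\{T\le t\}-t$ and $Z=1$. Then $\mathcal G$ consists of all centered square integrable functions of $T$, so $\Omega=1$. The elements $1-k1\{T\le1/k\}$ of $\mathcal G$ tend to 1 in probability, so $\Omega_*=0$. For independent data, (2.3) holds by Assumption 3(b). For the chain in Theorem 2.2, no estimator is root-n consistent at every parameter, although the regressors are bounded.

The next result shows that ergodicity alone guarantees no rate, even for a very regular marginal law.

**Proposition 4.1** *Let $P$ be the law of $(X,1)$, where $X=\sum_jj^{-1}\xi_j\phi_j$ and the $\xi_j$ are independent symmetric signs. Then $\Omega_*=\Omega=1$. Let the errors be exogenous, independent and $N(0,1)$. For every $\rho_n\to\infty$ there are stationary ergodic regressors with marginal law $P$ such that no estimator satisfies $\rho_n(\check\beta-\beta_0)=O_p(1)$ at every $(\gamma,\beta_0)$.*

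For the last example, divide $\mathbb Z$ into runs by a stationary renewal process with equally likely lengths 3 and 4. Give each run a label $J$ with $\Pr(J=j)\propto j^{-9/8}$, $j\ge1$, and an amplitude $S$ uniform on $[-2,-1]\cup[1,2]$. Let the $\varepsilon_i$ be $N(0,1)$. All these choices are independent. If $J_i,S_i$ belong to the run containing $i$, put

$$X_i=S_i\phi_{J_i},\qquad Z_i=S_i+\varepsilon_{i-1},\qquad\gamma=-\sum_jj^{-5/8}\phi_j.\tag{4.1}$$

**Proposition 4.2** *In model (4.1), $\sqrt n(\hat\beta-\beta_0)\to_dN(0,1)$. On the other hand, for some $c>0$,*

$$\Pr\Big\{\min_{0\le m\le\operatorname{rank}\Gamma}|\hat\beta_{(m)}-\beta_0|\ge cn^{-3/7}\Big\}\to1.$$

## 5 Appendix: Proofs

The letters $c$ and $C$ denote positive constants. Sums over $i$ run from 1 to $n$ unless stated otherwise, and $\|x\|_A^2=\langle x,Ax\rangle$. Fix $a\in\mathbb R^d$ and put $z_i=a^TZ_i$, $w_i=a^TW_i$ and $h_i=a^TH_i$. Define

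$$s_i=\sum_{j=1}^iw_jX_j,\quad g_i=A_i^{-1}s_i,\quad D_i=g_i-g_{i-1},\quad Q_i=\langle g_i,s_i\rangle,\quad R_n=Q_n+\sum_iw_i^2\|X_i\|_{A_i^{-1}}^2,$$

with $g_i=0$ for $i\le0$. Note that $\|g_i\|^2\le Q_i$ and that $g_i$ is $\mathcal A_i$-measurable. Since (2.1) is linear in $Z$,

$$z_i-w_i=\langle g_i,X_i\rangle.\tag{A.1}$$

**Lemma A.1** *For arbitrary data,*

$$R_n\le2\sum_iw_i(z_i-w_i),\tag{A.2}$$

$$\sum_iw_i^2+Q_n+\sum_i\|D_i\|_{A_{i-1}}^2\le\sum_iz_i^2.\tag{A.3}$$

*Proof* Put $v_i=z_i-w_i$. By $A_i\ge A_{i-1}$ and (A.1),

$$Q_{i-1}\ge\|s_i-w_iX_i\|_{A_i^{-1}}^2=Q_i-2w_iv_i+w_i^2\|X_i\|_{A_i^{-1}}^2.$$

Summation gives (A.2). Next,

$$\|D_i\|_{A_{i-1}}^2=\|g_i\|_{A_{i-1}}^2-2\langle g_i,s_{i-1}\rangle+Q_{i-1}\le Q_i-2(Q_i-w_iv_i)+Q_{i-1}.$$

Hence $Q_n+\sum_i\|D_i\|_{A_{i-1}}^2\le2\sum_iw_iv_i$. Since $2w_iv_i\le z_i^2-w_i^2$, (A.3) follows. □

Let $K=E(X\otimes X)$, and let $\mathcal H_0$ be the closed span of its eigenfunctions $\phi_j$ with eigenvalues $\lambda_j>0$. Then $X\in\mathcal H_0$ almost surely.

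**Lemma A.2** *Let Assumption 1 hold. Let $\zeta_1,\zeta_2,\dots$ be identically distributed random elements of $\mathcal H_0$ with finite second moment, depending on the data in any way. Then*

$$\sup_iE\|\zeta_i\|_{A_l^{-1}}^2\to0,\qquad\frac1n\sum_iE|\langle D_i,\zeta_i\rangle|\to0.$$

*Proof* Put $\hat K=l^{-1}\sum_{i\le l}X_i\otimes X_i$. Then $A_l=I+n^{-1/2}l\hat K$, so $\hat KA_l^{-1}\hat K\le n^{-1/4}\hat K$. For fixed $j$, the ergodic theorem gives

$$\lambda_j\|\phi_j\|_{A_l^{-1}}\le\|(K-\hat K)\phi_j\|+n^{-1/8}\langle\phi_j,\hat K\phi_j\rangle^{1/2}\to_p0.$$

For every $p$,

$$\|\zeta_i\|_{A_l^{-1}}^2\le2\|\zeta_i\|^2\sum_{j\le p}\|\phi_j\|_{A_l^{-1}}^2+2\sum_{j>p}\langle\zeta_i,\phi_j\rangle^2.$$

The first sum is at most $p$ and tends to zero in probability, and the $\|\zeta_i\|^2$ are uniformly integrable. Taking expectations and letting $n\to\infty$, then $p\to\infty$, proves the first claim.

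By the Cauchy–Schwarz inequality and (A.3),

$$\Big(\frac1n\sum_iE|\langle D_i,\zeta_i\rangle|\Big)^2\le Ez_1^2\cdot\frac1n\sum_iE\|\zeta_i\|_{A_{i-1}^{-1}}^2.$$

The terms with $i\le l$ contribute $O(l/n)$. For $i>l$ we have $A_{i-1}\ge A_l$, so the first claim applies. □

**Lemma A.3** *Let the regressors be stationary, and let $i$ range over $N$ consecutive integers. Let $F_i(\cdot)$ be $\mathcal A_{i-k}$-measurable random functions with values in $[0,1]$. Then*

$$E\Big|\frac1N\sum_i\Big\{F_i(U_i)-\int F_i\,dP\Big\}\Big|\le b(k)+(2k/N)^{1/2}.$$

*Proof* The difference between $E\{F_i(U_i)\mid\mathcal A_{i-k}\}$ and $\int F_i\,dP$ is at most the total variation distance between $P$ and the conditional law of $U_i$. That distance has mean at most $b(k)$. The variables $F_i(U_i)-E\{F_i(U_i)\mid\mathcal A_{i-k}\}$ are bounded by 1 and orthogonal at lags of $k$ or more. Their average therefore has second moment at most $2k/N$. □

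**Lemma A.4** *Under Assumption 1 and absolute regularity,*

$$E\Big(a^T\Omega_*a-\frac1n\sum_iw_i^2\Big)_+\to0.$$

*Proof* For integers $M\ge1$, put $\ell_M(x)=\min(x^2,M^2)$ and

$$\omega_M=\inf_gE\ell_M(a^TZ-\langle g,X\rangle).$$

These numbers increase to a finite limit $\omega$. We first show that $\omega\ge a^T\Omega_*a$.

Choose $y_M$ of the form $a^TZ-\langle g,X\rangle$ with $E\ell_M(y_M)\le\omega+1/M$. The event $F=\{|y_M|\le M,\ |y_N|\le N\}$ satisfies $\Pr(F^c)\le(\omega+1)(M^{-2}+N^{-2})$. The midpoint $(y_M+y_N)/2$ has the same form as $y_M$. The parallelogram identity on $F$ thus gives, for every integer $J$,

$$\tfrac14E\{(y_M-y_N)^21_F\}+\omega_J-J^2\Pr(F^c)\le\omega+\tfrac12(M^{-1}+N^{-1}).$$

Let $M,N\to\infty$ and then $J\to\infty$. It follows that $y_M$ is Cauchy in probability. Its limit $y$ has $Ey^2\le\omega$ by Fatou's lemma. Hence $a^TZ-y\in\mathcal G_*$, and $a^T\Omega_*a\le Ey^2\le\omega$.

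Now fix $k$ and $M$, and put $w_i'=z_i-\langle g_{i-k},X_i\rangle$. By (A.1),

$$w_i'-w_i=\sum_{j=0}^{k-1}\langle D_{i-j},X_i\rangle.$$

Lemma A.2, with $\zeta_i=X_{i+j}$ for each $j<k$, shows that $n^{-1}\sum_iE|w_i'-w_i|\to0$. Apply Lemma A.3 to

$$F_i(x,z)=M^{-2}\ell_M(a^Tz-\langle g_{i-k},x\rangle),$$

for which $\int F_i\,dP\ge M^{-2}\omega_M$. Since $w_i^2\ge\ell_M(w_i')-2M|w_i'-w_i|$, we obtain

$$\limsup_nE\Big(\omega_M-\frac1n\sum_iw_i^2\Big)_+\le M^2b(k).$$

Let $k\to\infty$ and then $M\to\infty$. □

**Lemma A.5** *Under Assumptions 1 and 3, $E\{R_n+\sum_i(w_i-h_i)^2\}=o(n)$.*

*Proof* Put $G_i=z_i-h_i$. For a fixed $g$,

$$\Big|\sum_iw_iG_i\Big|\le\Big|\sum_iw_i(G_i-\langle g,X_i\rangle)\Big|+\|g\|_{A_n}Q_n^{1/2}.$$

We have $E\|g\|_{A_n}^2=O(n^{1/2})$. By (A.3), the right side has mean at most

$$n\{Ez_1^2\,E(G_1-\langle g,X_1\rangle)^2\}^{1/2}+O(n^{3/4}).$$

By the definition of $\mathcal G$, the factor in braces can be made arbitrarily small. Thus

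$$E\Big|\sum_iw_iG_i\Big|=o(n).\tag{A.4}$$

Under Assumption 3(a), rewrite (A.2) as

$$R_n+\sum_i(w_i-h_i)^2\le\sum_ih_i^2-\sum_iw_i^2+2\sum_iw_iG_i.$$

Here $Eh_i^2=a^T\Omega a=a^T\Omega_*a$. Lemma A.4 and (A.4) give the result.

Under Assumption 3(b), rewrite (A.2) as

$$R_n+2\sum_i(w_i-h_i)^2\le2\sum_ih_i(h_i-w_i)+2\sum_iw_iG_i.$$

By (A.1), $h_i-w_i=\langle g_i,X_i\rangle-G_i$, and $Eh_iG_i=0$. Put $\zeta_j^N=\sum_{k=0}^NE(h_{j+k}X_{j+k}\mid\mathcal A_j)$, with mean square limit $\zeta_j$. Each $D_j$ is $\mathcal A_j$-measurable, and it is square integrable by (A.3). Therefore

$$\sum_iE\{h_i\langle g_i,X_i\rangle\}=\sum_{j=1}^nE\langle D_j,\zeta_j\rangle+\sum_{j=1}^nE\langle D_j,\zeta_j^{n-j}-\zeta_j\rangle.$$

The first sum is $o(n)$ by Lemma A.2. By (A.3), the second is at most

$$(nEz_1^2)^{1/2}\Big(\sum_{N=0}^{n-1}E\|\zeta_0^N-\zeta_0\|^2\Big)^{1/2}=o(n)$$

in absolute value. Together with (A.4), this proves the lemma. □

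*Proof of Proposition 2.1* Elements of $\mathcal G_*$ are functions of $X$. If $E(H\mid X)=0$, then $H$ is orthogonal to $\mathcal G_*$, so $H_*=H$.

Under the fourth moment condition, the Paley–Zygmund inequality gives

$$\Pr\{\langle g,X\rangle^2\ge\tfrac12E\langle g,X\rangle^2\}\ge1/(4C).$$

A sequence of linear functionals that is Cauchy in probability is therefore Cauchy in mean square. Hence $\mathcal G_*=\mathcal G$. □

*Proof of Theorem 2.1* For $v\in\mathbb R^n$, the $i$th entry of $(I+n^{-1/2}\Gamma)^{-1}v$ is $v_i-\langle X_i,A_n^{-1}n^{-1/2}\sum_jv_jX_j\rangle$. Put

$$\chi_0=\gamma-n^{-1/2}\sum_i\varepsilon_iX_i,\qquad\chi_r=n^{-1/2}\sum_iZ_{ir}X_i\quad(1\le r\le d).$$

Then

$$\tilde Y_i-\tilde Z_i^T\beta_0=\varepsilon_i+\langle X_i,A_n^{-1}\chi_0\rangle,\qquad\tilde Z_{ir}=Z_{ir}-\langle X_i,A_n^{-1}\chi_r\rangle.\tag{A.5}$$

Assumption 2 gives $\|\chi_0\|\le\|\gamma\|+O_p(1)$. For every $g$ we have $\langle g,\chi_r\rangle^2\le\|g\|_{A_n}^2n^{-1/2}\sum_iZ_{ir}^2$, so $\|\chi_r\|_{A_n^{-1}}=O_p(n^{1/4})$. Multiply (A.5) by $w_i$ and sum. Since $Q_n=O_p(n)$ by (A.3), this yields

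$$\Big|a^T\mathbf W^T(\tilde{\mathbf Y}-\tilde{\mathbf Z}\beta_0)-\sum_iw_i\varepsilon_i\Big|=|\langle g_n,\chi_0\rangle|\le Q_n^{1/2}\{\|\gamma\|+O_p(1)\},\tag{A.6}$$

$$\mathbf W^T\tilde{\mathbf Z}=\mathbf W^T\mathbf Z+O_p(n^{3/4}).\tag{A.7}$$

These two relations use only Assumptions 1 and 2.

Apply Lemma A.5 to each coordinate vector $a$. With the ergodic theorem, it gives $\hat\Omega\to_p\Omega$ and $n^{-1}\mathbf W^T\mathbf Z\to_pE(HZ^T)=\Omega$. It also gives $Q_n=o_p(n)$. Since $w_i-h_i$ is $\mathcal F_i$-measurable,

$$E\Big\{\sum_i(w_i-h_i)\varepsilon_i\Big\}^2\le C_1\sum_iE(w_i-h_i)^2=o(n).$$

This proves the expansion in (2.3). The parameters enter the bounds only through $\|\gamma\|$ in (A.6), which gives the uniformity. The $H_i\varepsilon_i$ are stationary, ergodic, square integrable martingale differences, so they obey the central limit theorem (Billingsley 1961).

It remains to treat $\hat\Sigma$. We have $\hat\beta-\beta_0=O_p(n^{-1/2})$ and $\max_i|Z_i|=o_p(n^{1/2})$. By (A.5) and $A_n\ge A_i$, uniformly in $i$,

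$$|\hat\varepsilon_i-\varepsilon_i|\le O_p(1)\|X_i\|_{A_i^{-1}}+o_p(1).$$

Hence $\sum_iw_i^2(\hat\varepsilon_i-\varepsilon_i)^2\le O_p(1)R_n+o_p(n)=o_p(n)$. Also $E\sum_i(w_i-h_i)^2\varepsilon_i^2=o(n)$. Thus $\sum_i|W_i\hat\varepsilon_i-H_i\varepsilon_i|^2=o_p(n)$, and $\hat\Sigma\to_p\Sigma$ by the ergodic theorem. □

In the next two lemmas, the regressors are stationary and ergodic, and the errors are exogenous and satisfy Assumption 4. The parameter $\theta=(\gamma,\beta)$ ranges over the complete space $\Theta=L_2(\mathcal T)\times\mathbb R^d$. The first lemma is a standard category argument.

**Lemma A.6** *(1) Suppose that $\rho_n(\check\beta-\beta)=O_p(1)$ at every $\theta$. Then there are an integer $N$ and an open ball in $\Theta$ on which $\Pr_\theta(\rho_n|\check\beta-\beta|>N)\le1/8$ for all $n\ge N$.*

*(2) Suppose that $\sqrt n(\check\beta-\beta)\to_dN(0,V)$ at every $\theta$. Then there is a $\theta^\circ$ such that this convergence also holds along all sequences $\theta_k\to\theta^\circ$, $n_k\to\infty$.*

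*Proof* For fixed $n$, the law of the sample is continuous in $\theta$ in total variation. This follows from continuity of translation in $L_1$ and dominated convergence.

The sets of $\theta$ on which the bound in (1) holds, for $N=1,2,\dots$, are therefore closed. They cover $\Theta$, so by Baire's theorem one of them contains a ball.

For (2), let $d_n(\theta)$ be the bounded Lipschitz distance between $N(0,V)$ and the law of $\sqrt n(\check\beta-\beta)$. For each $j$, the closed sets $\{\theta:\sup_{n\ge N}d_n(\theta)\le1/j\}$, $N\ge1$, cover $\Theta$. The union of their interiors is thus open and dense. Take $\theta^\circ$ in the intersection of these unions over $j$. □

**Lemma A.7** *Let $T_i=T(U_i)\in\mathbb R^d$ be square integrable, and put $\Lambda=E(T_1T_1^T)$. Suppose that there are $n_k\to\infty$ and nonrandom $g_{kr}$ such that, for each $r$,*

$$\|g_{kr}\|^2/n_k\to0,\qquad\frac1{n_k}\sum_{i=1}^{n_k}(Z_{ir}-\langle g_{kr},X_i\rangle-T_{ir})^2\to_p0.$$

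*If an estimator is root-n consistent at every $\theta$, then $\Lambda$ is invertible. If it has the limit $N(0,V)$ at every $\theta$, then $V\ge(I_f\Lambda)^{-1}$.*

*Proof* Given $\theta^\circ$ and $a$, put $\theta_k=\theta^\circ+n_k^{-1/2}(-\sum_ra_rg_{kr},a)$. Then $\theta_k\to\theta^\circ$. Passing from $\theta^\circ$ to $\theta_k$ shifts $Y_i$ by an amount $\mu_i$, where

$$\sum_{i\le n_k}\mu_i^2\to_pa^T\Lambda a,\qquad\max_{i\le n_k}|\mu_i|\to_p0.$$

We use local asymptotic normality of location models (Hájek and Šidák 1967, Chap. VI). For nonrandom shifts with $\max|\mu_i|\to0$ and $\sum\mu_i^2\to s^2$, the log likelihood ratio tends under the unshifted law to $N(-I_fs^2/2,I_fs^2)$. Apply this conditionally on the regressors, along almost surely convergent subsequences. The total variation distance between the two laws of the sample of size $n_k$ then tends to

$$2\Phi\{\tfrac12(I_fa^T\Lambda a)^{1/2}\}-1,\tag{A.8}$$

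where $\Phi$ is the standard normal distribution function.

Suppose that $\Lambda$ is singular. Let $\theta^\circ$ be the center of the ball in Lemma A.6(1), and choose $a$ with $\Lambda a=0$ and $|a|=3N$. For large $k$, the event $\sqrt{n_k}|\check\beta-\beta^\circ|\le N$ has probability at least $7/8$ under $\theta^\circ$ and at most $1/8$ under $\theta_k$. This contradicts (A.8).

For the second claim, take $\theta^\circ$ from Lemma A.6(2). Let $u\ne0$ and $a=\Lambda^{-1}u$. The two probabilities of the event $\sqrt{n_k}u^T(\check\beta-\beta^\circ)\le u^Ta/2$ differ in the limit by $2\Phi\{\frac12u^Ta/(u^TVu)^{1/2}\}-1$, read as 1 if $u^TVu=0$. This is at most (A.8), so $u^TVu\ge u^T\Lambda^{-1}u/I_f$. □

*Proof of Theorem 2.2* (1) By (A.3), $\hat\Omega\le n^{-1}\mathbf Z^T\mathbf Z\to_pE(ZZ^T)$. Apply Lemma A.4 on a fine finite net of the unit sphere. With probability tending to 1, the smallest eigenvalue of $\hat\Omega$ is then at least half that of $\Omega_*$. By (A.2), $a^T\mathbf W^T\mathbf Za\ge na^T\hat\Omega a$ for all $a$. Together with (A.7), this gives $(\mathbf W^T\tilde{\mathbf Z})^{-1}=O_p(n^{-1})$. Finally, (A.3) and Assumption 2 give $Q_n=O_p(n)$ and $\sum_iw_i\varepsilon_i=O_p(n^{1/2})$. Now use (A.6).

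(2) By the definition of $\mathcal G_*$, we can choose $g_{kr}$ such that the sets

$$\mathcal B_k=\{u=(x,z):\max_r|z_r-\langle g_{kr},x\rangle-H_{*r}(u)|>1/k\}$$

satisfy $P(\mathcal B_k)\le2^{-k}$. Choose strictly increasing positive integers $n_k\ge k\max_r\|g_{kr}\|^2$. Almost every $u$ lies in finitely many $\mathcal B_k$. For such $u$, let $p(u)$ be the minimum of 1 and the numbers $1/n_k$ with $u\in\mathcal B_k$. Put $p=1$ on the remaining null set, and let $\bar p=\int p\,dP$.

Consider the following chain. From $u$, it stays at $u$ with probability $1-p(u)$. Otherwise it draws a new state from the law $p\,dP/\bar p$. The law $P$ is invariant, and we take the stationary version.

The times of new draws form a delayed renewal process with a finite delay. Its increments have mean $1/\bar p$ and equal 1 with positive probability. Two independent renewal processes of this kind almost surely have a common epoch (Lindvall 1992). Coupling two copies of the chain at that epoch shows that the $k$-step law from every $u$ tends to $P$ in total variation. For a stationary Markov chain, $b(k)$ is the $P$-average of this distance (Davydov 1973). The chain is thus absolutely regular, and hence ergodic.

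The probability that it visits $\mathcal B_k$ during times $1,\dots,n_k$ is at most

$$P(\mathcal B_k)+n_k\int_{\mathcal B_k}p\,dP\le2^{1-k}.$$

Lemma A.7 therefore applies with $T=H_*$ and $\Lambda=\Omega_*$. □

*Proof of Theorem 2.3* Put $\psi_f=-f'/f$. For $n\ge3$ we have $1\le L\le(\log n)^{1/5}$. When a rate inside $O_p$ is random, we mean that the ratio is bounded in probability.

*The threshold.* Apply the first part of Lemma A.2 with $U$ in place of $X$, both to the $U_i$ and to an independent copy of $U$. This gives $\delta\to_p0$ and $\int q\,dP\to_p0$.

Fix $\alpha\in(0,1)$, and let $\kappa$ be the smallest $(1-\alpha)$-quantile of $q$ under $P$. It is $\mathcal A_l$-measurable, $\kappa\to_p0$, and $P(q>\kappa)\le\alpha\le P(q\ge\kappa)$. Use Lemma A.3 for $i\ge l+k$, with $k$ arbitrarily large. With probability tending to 1, the following two statements hold:

- At least $\alpha l/2$ indices in $(l,2l]$ have $q(U_i)\ge\kappa$.
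- At most $2\alpha n$ indices in $(l,n]$ have $q(U_i)>\kappa$.

When $\kappa\le\alpha/2$, the first implies $\delta\ge(\alpha\kappa/2)^{1/2}\ge\kappa$. Since $\alpha$ is arbitrary, the second then gives $|\mathcal I|/n\to_p1$.

As $L\to_p\infty$, (A.3) shows that only $o_p(n)$ indices have $|W_i|>L$. Lemma A.5 and uniform integrability of the $|H_i|^2$ now give

$$\frac1n\sum_i|W_i^L1\{i\in\mathcal I\}-H_i|^2\to_p0,\qquad\bar W\to_pEH.\tag{A.9}$$

*The score.* We have $B(\tilde\theta-\theta)=-\theta+n^{-1/2}\sum_{i\le l}\varepsilon_iU_i$. Thus $\|\tilde\theta-\theta\|_B=O_p(1)$, and

$$\frac1l\sum_{i\le l}\langle\tilde\theta-\theta,U_i\rangle^2=O_p(n^{-1/4}).$$

For $\varphi\in\Psi_L$, the function $\varphi^2-2\varphi'$ has Lipschitz constant at most $4L^2$ and total variation at most $8L^3$. The empirical distribution function of $\varepsilon_1,\dots,\varepsilon_l$ has uniform error $O_p(l^{-1/2})$. Uniformly over $\Psi_L$, the criterion (2.4) therefore equals

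$$\int(\varphi^2-2\varphi')f+O_p(L^2n^{-1/8}+L^3l^{-1/2})=\int(\varphi-\psi_f)^2f-I_f+o_p(1),$$

where we integrated by parts. Smooth compactly supported functions are dense in $L_2(f)$, and $L\to_p\infty$. Hence

$$\int(\psi-\psi_f)^2f\to_p0,\qquad\psi_0:=\int\psi f\to_p0,\qquad\tau:=\int\psi'f\to_pI_f.\tag{A.10}$$

*The prediction errors.* Put $\eta=(n\delta)^{-1/2}$ and $\Delta_i=\langle\theta_{i-1}-\theta,U_i\rangle$, so that $e_i=\varepsilon_i-\Delta_i$. Both $\Delta_i$ and the event $\{i\in\mathcal I\}$ are $\mathcal F_i$-measurable. On that event, since $\eta\delta\le1$,

$$E(\|\theta_i-\theta\|_B^2\mid\mathcal F_i)-\|\theta_{i-1}-\theta\|_B^2=-2\eta\Delta_i^2+\eta^2q(U_i)(\sigma^2+\Delta_i^2)\le-\eta\Delta_i^2+\sigma^2/n.$$

The quantities $B,\tilde\theta,\delta,\psi$ are $\mathcal F_{2l}$-measurable. Summation gives

$$E\Big(\sum_{i\in\mathcal I}\Delta_i^2\,\Big|\,\mathcal F_{2l}\Big)\le(n\delta)^{1/2}(\|\tilde\theta-\theta\|_B^2+\sigma^2)=O_p\{(n\delta)^{1/2}\}.\tag{A.11}$$

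The $\psi'(\varepsilon_i)-\tau$, $i>2l$, are martingale differences bounded by $2L$, and $|\psi'(e_i)-\psi'(\varepsilon_i)|\le L|\Delta_i|$. It follows that $\hat\tau-\tau=O_p\{L(\delta/n)^{1/4}\}$.

*The expansion.* By Taylor's formula,

$$\psi(e_i)-\psi_0-\hat\tau e_i=\{\psi(\varepsilon_i)-\psi_0-\tau\varepsilon_i\}-\Delta_i\{\psi'(\varepsilon_i)-\tau\}+(\hat\tau-\tau)(\Delta_i-\varepsilon_i)+r_i,$$

with $|r_i|\le L\Delta_i^2$. Let $u_i$ be either 1 or a fixed coordinate of $W_i^L$, and let $u_i^0$ be 1 or the same coordinate of $H_i$. Multiply the last display by $u_i$ and sum over $\mathcal I$.

The second term gives a martingale, of order $O_p\{L^2(n\delta)^{1/4}\}$ by (A.11). We also have $\sum_{\mathcal I}u_i\varepsilon_i=O_p(Ln^{1/2})$ and $\sum_{\mathcal I}|u_i\Delta_i|=O_p\{Ln^{1/2}(n\delta)^{1/4}\}$. The third and fourth terms thus give $O_p\{L^2(n\delta)^{1/2}\}$. All three contributions are $o_p(n^{1/2})$, because $L^2\delta^{1/2}=\delta^{1/10}$.

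For $i>2l$, the variables

$$u_i1\{i\in\mathcal I\}\{\psi(\varepsilon_i)-\psi_0-\tau\varepsilon_i\}-u_i^0\{\psi_f(\varepsilon_i)-I_f\varepsilon_i\}$$

are martingale differences. By (A.9), (A.10) and $|\mathcal I|/n\to_p1$, their conditional variances sum to $o_p(n)$. Their sum is therefore $o_p(n^{1/2})$. Adding the terms $u_i^0\{\psi_f(\varepsilon_i)-I_f\varepsilon_i\}$ for $i\le2l$ costs $O_p(l^{1/2})$. We conclude that

$$\sum_{i\in\mathcal I}u_i\{\psi(e_i)-\psi_0-\hat\tau e_i\}=\sum_iu_i^0\{\psi_f(\varepsilon_i)-I_f\varepsilon_i\}+o_p(n^{1/2}).$$

Subtracting $\psi_0$ from $\psi$ does not change (2.5). With (2.3), (A.9) and $\hat\tau\to_pI_f$, we obtain

$$\sqrt n(\hat\beta_{\rm AD}-\beta_0)=\Omega^{-1}\frac1{\sqrt n}\sum_i\{(H_i-EH)\psi_f(\varepsilon_i)/I_f+(EH)\varepsilon_i\}+o_p(1).$$

The martingale central limit theorem gives (2.6).

For the lower bound, apply Lemma A.7 with $T=H$. Choose $\langle g_{kr},X\rangle\to Z_r-H_r$ in mean square, and let $n_k$ grow sufficiently fast. □

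In the remaining proofs, $x(g)=(\langle g,X_1\rangle,\dots,\langle g,X_n\rangle)^T$.

*Proof of Theorem 2.4* Let $\Pi=\Pi_{\hat m}$, and let $z,w,h\in\mathbb R^n$ have entries $z_i,w_i,h_i$. We have $Q_n=w^T\Gamma(I+n^{-1/2}\Gamma)^{-1}w$, and $t/(1+n^{-1/2}t)\ge\min(t,1)/2$ for $t\ge0$. By Lemma A.5,

$$|\Pi w|^2+|\Gamma^{1/2}(I-\Pi)w|^2\le2Q_n=o_p(n).$$

The choice of $\hat m$ gives $|(I-\Pi)x(g)|\le\|g\|$ for every $g$. Thus $|(I-\Pi)(z-h)|\le|z-h-x(g)|+\|g\|$. By the definition of $\mathcal G$, the left side is $o_p(n^{1/2})$. Since $|w-h|=o_p(n^{1/2})$, both $|(I-\Pi)(z-w)|$ and $|(I-\Pi)z-h|$ are $o_p(n^{1/2})$.

It follows that $n^{-1}\mathbf Z^T(I-\Pi)\mathbf Z\to_p\Omega$, and

$$|z^T(I-\Pi)x(\gamma)|\le\{|\Gamma^{1/2}(I-\Pi)w|+|(I-\Pi)(z-w)|\}\|\gamma\|=o_p(n^{1/2}).$$

Given the regressors, the errors are centered and uncorrelated with variance $\sigma^2$. Hence $z^T(I-\Pi)\varepsilon=h^T\varepsilon+o_p(n^{1/2})$, and (2.3) follows. □

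*Proof of Theorem 3.1* Use Theorem 2.1. With probability tending to 1, $\hat\Omega$ is positive definite, and the penalty weights are zero on the first $d_1$ coordinates and at least $a_1\nu_n$ on the others.

Let $\beta^o$ minimize the quadratic part of (3.1) among vectors whose second block is zero. Then

$$\beta_1^o-\beta_{01}=\hat\Omega_1^{-1}\{\hat\Omega(\hat\beta-\beta_0)\}_1,$$

where the subscript 1 denotes the leading block. The gradient $2\hat\Omega(\beta^o-\hat\beta)$ has first block zero and second block $O_p(n^{-1/2})=o_p(\nu_n)$. Thus, with probability tending to 1, $\beta^o$ satisfies the subgradient condition of the strictly convex problem (3.1), and so equals $\hat\beta_{\rm P}$. Its limit law follows from (2.3). □

*Proof of Proposition 4.1* Since $EX=0$, we have $H=1$. Proposition 2.1 applies with $C=3$.

Choose increasing $n_j$ with $\rho_{n_j}\ge j^2$. Let $(\xi_{ij})_{i\in\mathbb Z}$, $j\ge1$, be independent stationary chains on $\{-1,1\}$ with switching probabilities $1/(2jn_j)$. Each is mixing in the sense of ergodic theory, and so is their product. Thus $X_i=\sum_jj^{-1}\xi_{ij}\phi_j$ is ergodic.

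Suppose that $\check\beta$ has rate $\rho_n$ everywhere. Take $N$ and the center $\theta^\circ$ of the ball from Lemma A.6(1), and put $\theta_j=\theta^\circ+3N\rho_{n_j}^{-1}(-j\phi_j,1)$. Then $\theta_j\to\theta^\circ$. Generate samples of size $n_j$ under $\theta^\circ$ and $\theta_j$ from the same regressors and errors. They coincide when $\xi_{1j}=\dots=\xi_{n_jj}=1$, an event whose probability tends to $1/2$. On this event the estimation error exceeds $N/\rho_{n_j}$ under at least one of the two parameters. By Lemma A.6(1), that has probability at most $1/4$, a contradiction. □

*Proof of Proposition 4.2* The remaining run length is an irreducible aperiodic finite Markov chain, and different runs have independent marks. The regressors are therefore absolutely regular, and Assumptions 1 and 2 hold. Since $S=\sum_j\langle X,\phi_j\rangle\in\mathcal G$, we have $H_i=\varepsilon_{i-1}$ and $E(H\mid X)=0$. Theorem 2.1 gives the first claim.

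Put $x_j=x(\phi_j)$. These vectors have disjoint supports, and $\Gamma=\sum_jx_jx_j^T$. The nonzero $|x_j|$ are almost surely distinct. Thus $\Pi_m$ projects on the span of $\{x_j:j\in\mathcal J_m\}$ for a set $\mathcal J_m$ of $m$ labels. The numerator of $\hat\beta_{(m)}-\beta_0$ is $N_m=\mathbf Z^T(I-\Pi_m)\{x(\gamma)+\varepsilon\}$. Given the runs and their marks, its mean is

$$\bar N_m=-\sum_{j\notin\mathcal J_m}j^{-5/8}|x_j|^2-\sum_{j\in\mathcal J_m}|x_j|^{-2}\sum_{i=2}^nx_{ji}x_{j,i-1}.\tag{A.12}$$

A complete run of length $k$ contributes $(k-1)S^2$ to the inner sum. A junction of two runs with the same label contributes $SS'\ge-(S^2+S'^2)/2$. Since $k-2\ge k/3$, the inner sum is at least $|x_j|^2/3$, except possibly for the labels of the two boundary runs. For those labels it is at least $-|x_j|^2$. The second sum in (A.12) is therefore at least $m/3-3$.

Let $M=\lceil n^{4/7}\rceil$. At least $n/4$ runs meet the sample. By Chernoff's bound, with probability tending to 1, all labels $j\in(M,3M]$ have $|x_j|^2\ge cnM^{-9/8}$. If $m\le M$, at least $M$ of these labels lie outside $\mathcal J_m$. The first sum in (A.12) is then at least $cnM^{-3/4}$. Combining the cases $m\le M$ and $m>M$, we get $\max_m\bar N_m\le-cn^{4/7}$ with probability tending to 1.

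Conditionally, $N_m$ is a polynomial of degree two in Gaussian variables. Its variance is at most $Cn$, because $I-\Pi_m$ is a projection and the $S_i$ and $\langle\gamma,X_i\rangle$ are bounded. The $L_{16}$ and $L_2$ norms of such polynomials are equivalent (Janson 1997, Theorem 5.10), so $E|N_m-\bar N_m|^{16}\le Cn^8$. A union bound gives

$$\Pr\Big(\max_m|N_m-\bar N_m|>\tfrac c2n^{4/7}\Big)\le Cn^{9-64/7}\to0.$$

All the denominators $\mathbf Z^T(I-\Pi_m)\mathbf Z$ lie in $(0,Cn]$ with probability tending to 1. The second claim follows. □
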